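\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\dom}{\mathop{\rm dom}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\counterwithin{table}{section}

\title{Multirate proximal gradient methods with objective-wise optimal complexity for weakly smooth multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study composite multiobjective problems in which the gradient of the $i$th smooth part is H\"older continuous with an unknown exponent $\nu_i$. For convex problems, Miyazaki, Ito and Yagishita find an $\eps$-approximate Pareto stationary point with $O(\eps^{-1/(2\nu_{\min})})$ evaluations of every objective, where $\nu_{\min}=\min_i\nu_i$. We give a parameter-free method that meets the same criterion and evaluates the $i$th objective only $O(\eps^{-1/(1+3\nu_i)})$ times. This order is optimal among deterministic methods for every $i$ simultaneously. In the non-convex case we also replace $\nu_{\min}$ by $\nu_i$, and the resulting bound is optimal up to logarithmic factors. Finally, when the deviation from convexity has a H\"older exponent $\rho>\nu_i$, we show that the optimal exponent of $1/\eps$ is $\frac{(1+\nu_i)(1+3\rho)}{2\rho(1+3\nu_i)}$.
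\end{abstract}

\section{Introduction}

In multiobjective optimization, several criteria are minimized over a common variable, and one looks for points at which they cannot all be decreased. The criteria often come from unrelated models, so their regularity and their evaluation costs may be very different.

This paper concerns the problem
\begin{equation}\label{prob}
\mathop{\rm minimize}_{x\in\RR^n}\quad F(x)=(F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i+g_i .
\end{equation}
Each $g_i:\RR^n\to\RR\cup\{\infty\}$ is proper, closed and convex. Each $f_i:\RR^n\to\RR$ is of class $C^1$, and its gradient is H\"older continuous with exponent $\nu_i\in(0,1]$.

\paragraph{Related works}
The multiobjective proximal gradient method (PGM) and its accelerated version are due to Tanabe et al.\ \cite{TFY19,TFY23}, who assume Lipschitz gradients. Parameter-free methods for H\"older gradients appear in \cite{PG,AAS}. Our starting point is the work of Miyazaki, Ito and Yagishita \cite{MIY}. For the stationarity criterion $\ell w_\ell(x)\le\eps$, they prove the iteration bound $O(\eps^{-(1+\nu_{\min})/(2\nu_{\min})})$ in general and $O(\eps^{-1/(2\nu_{\min})})$ in the convex case. Each iteration evaluates all objectives, so the roughest one determines the cost of all of them.

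More is known for one objective. Small gradients of convex functions can be obtained by increasing the regularization geometrically \cite{AZ,LOZ}. In this way Pelleriti et al.\ \cite{Pel} reach, in our scaling and with known parameters, the order $\eps^{-1/(1+3\nu)}$. It matches the lower bound of \cite{DG} up to logarithms. Parameter-free methods that exploit weak convexity are given in \cite{Kong,LOZ}, and Kuruzov et al.\ \cite{Kur} adapt to lower curvature while allowing H\"older gradients. We claim no new upper bound for a single convex or weakly convex objective.

Separate evaluation counts for the terms of a \emph{sum} are the subject of gradient sliding \cite{Lan,LO}, which has a parameter-free version for two terms \cite{Wu}. Zoll and Grimmer \cite{ZG} give a universal method for minimizing convex compositions, such as maxima, of functions with different smoothness.

\paragraph{Contribution of this research}
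We let every objective refresh its linearization on its own adaptively chosen time scale. Let $N_i$ be the number of evaluations of $(f_i,\nabla f_i)$. Our results, also listed in Table~\ref{tab}, are the following.
\begin{itemize}
\item In the non-convex case, $N_i=O(\eps^{-(1+\nu_i)/(2\nu_i)})$ for every $i$ (Theorem~\ref{thm:nonconvex}).
\item In the convex case, $N_i=O(\eps^{-1/(1+3\nu_i)})$ for every $i$ under the assumptions of \cite{MIY} (Theorem~\ref{thm:convex}, our main result). The number of subproblems is $O(\eps^{-1/(1+3\nu_{\min})})$, whose exponent is at most half of that in \cite{MIY}.
\item If the deviation from convexity has exponent $\rho>\nu_i$, the algorithm for the convex case gives, without modification, $N_i=O(\eps^{-\kappa(\nu_i,\rho)})$ (Theorem~\ref{thm:mixed}), where
\begin{equation}\label{kappa}
\kappa(\nu,\rho):=\frac{(1+\nu)(1+3\rho)}{2\rho(1+3\nu)}.
\end{equation}
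\item The last two bounds on $N_i$ are optimal, and the first is optimal up to logarithms, even when all other objectives are known linear functions (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} contains the methods, their analysis and the lower bounds. Section~\ref{sec:end} lists the questions that remain.

\section{Preliminaries}\label{sec:pre}

Write $[1:m]=\{1,\dots,m\}$ and $\dom F=\bigcap_i\dom g_i$, and fix $x^0\in\dom F$ and $\eps>0$. We always assume
\[
\|\nabla f_i(y)-\nabla f_i(z)\|\le M_i\|y-z\|^{\nu_i}\qquad(y,z\in\dom F,\ i\in[1:m]).
\]
Integration along segments gives
\begin{equation}\label{holder}
|f_i(y)-f_i(z)-\nabla f_i(z)^\top(y-z)|\le M_i\|y-z\|^{1+\nu_i}.
\end{equation}
The analysis, but none of the algorithms, uses the quantities
\[
L_i:=\max\Big\{1,\ M_i^{1/\nu_i}\eps^{-\frac{1-\nu_i}{2\nu_i}}\Big\},\qquad L:=\max_iL_i,\qquad q_i:=\frac{2\nu_i}{1+3\nu_i}\in\Big(0,\frac12\Big].
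\]
The letter $C$ denotes constants that depend only on $m$ and the H\"older exponents. The symbols $O$, $\Omega$ and $\asymp$ refer to $\eps\to0$ with the other parameters fixed.

The next lemma is a form of the estimate behind universal gradient methods \cite{Nes}.

\begin{lemma}\label{lem:young}
Let $\alpha\in(0,1]$, $A,\sigma,\tau,c>0$ and $0\le M\le A^\alpha\eps^{(1-\alpha)/2}$. If $\tau^{(1+3\alpha)/2}(A/\sigma)^\alpha\le c$, then
\[
M(\tau t)^{1+\alpha}\le c\,(\sigma t^2+\tau\eps/\sigma)\qquad(t\ge0).
\]
\end{lemma}
\begin{proof}
The hypotheses bound the left side by $c(\sigma t^2)^{(1+\alpha)/2}(\tau\eps/\sigma)^{(1-\alpha)/2}$. A weighted geometric mean of two nonnegative numbers is at most their sum.
\end{proof}

We call a convex function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ a \emph{lower modulus} if
\[
f_i(y)\ge f_i(z)+\nabla f_i(z)^\top(y-z)-\omega(\|y-z\|)\qquad(y,z\in\dom F,\ i\in[1:m]).
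\]
By \eqref{holder}, $\bar\omega(t):=\max_iM_it^{1+\nu_i}$ is always a lower modulus. If all $f_i$ are convex, so is $\omega=0$.

\paragraph{Pareto optimality and merit functions}
For $x\in\dom F$, put $\Phi_x(y):=\max_i\{F_i(y)-F_i(x)\}$. We use the merit functions of \cite{TFY24},
\begin{align*}
u_\sigma(x)&:=\sup_y\Big\{-\Phi_x(y)-\frac\sigma2\|y-x\|^2\Big\}&&(\sigma\ge0),\\
w_\ell(x)&:=-\min_d\Big\{\max_i\big[\nabla f_i(x)^\top d+g_i(x+d)-g_i(x)\big]+\frac\ell2\|d\|^2\Big\}&&(\ell>0),
\end{align*}
and denote the last minimizer by $d_\ell(x)$. Both functions are nonnegative. The zeros of $u_0$ are the weakly Pareto optimal points, and the zeros of $w_\ell$ are the Pareto stationary points. We assume $\Delta:=u_0(x^0)<\infty$. Note that $F(x)\le F(x^0)$ implies $u_0(x)\le\Delta$.

\begin{lemma}\label{lem:merit}
For $x,y\in\dom F$ and $\ell>0$, the following hold.
\begin{enumerate}[(i)]
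\item $\Phi_x(u)\le\Phi_x(y)+\Phi_y(u)$ for all $u$.
\item $u_{\ell/2}(x)\ge-\Phi_x(y)-\frac\ell2\|y-x\|^2+u_\ell(y)$.
\item $w_{\ell/2}(x)\le2w_\ell(x)$. This remains true if arbitrary vectors replace the $\nabla f_i(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assertion (i) is the subadditivity of the maximum. For (ii), combine (i) with $\frac12\|u-x\|^2\le\|y-x\|^2+\|u-y\|^2$ and take the supremum over $u$. For (iii), let $G(d)$ be the maximum in the definition of $w_\ell$. It is convex with $G(0)=0$, so $G(d)+\frac\ell4\|d\|^2\ge2\big(G(d/2)+\frac\ell2\|d/2\|^2\big)$.
\end{proof}

\paragraph{Existing proximal gradient methods}
The method of \cite{MIY} iterates $x\leftarrow x+d_\ell(x)$, with $\ell\ge1$ found by backtracking on the conditions
\begin{equation}\label{P}
F_i(x+d_\ell(x))-F_i(x)\le-w_\ell(x)+\frac{\eps}{2\ell}.\tag{P$_i$}
\end{equation}
It stops when $\ell w_\ell(x)\le\eps$. To make the comparison exact, we require all of these properties of our output.

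\begin{definition}
A pair $(x,\ell)$ is an \emph{$\eps$-solution} if $F(x)\le F(x^0)$, $\ell\ge1$, $\ell w_\ell(x)\le\eps$, and \eqref{P} holds for all $i$.
\end{definition}

A \emph{query to $f_i$} returns $f_i$ and $\nabla f_i$ at one point, and $N_i$ counts these queries. A \emph{subproblem} is the minimization of $\max_i\{a_i^\top v+b_i+g_i(v)\}+\frac\ell2\|v-c\|^2$ over $v$, as in \cite{TFY23}, and $N_0$ counts the subproblems. Both counts include unsuccessful trials. Given $F(x^0)$, checking whether a pair is an $\eps$-solution takes one subproblem and two queries to each objective.

\section{Proposed parameter-free multirate methods}\label{sec:main}

Our methods build a path indexed by an artificial time $t$. Objective $i$ has a \emph{mesh} $h_i$ and divides the time axis into \emph{cells}, on each of which a single linearization of $f_i$ is used. Initially $t=0$, all $h_i=1$, and there are no cells. A \emph{step} has three parts.
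\begin{enumerate}
\item[(S1)] Each objective $i$ without an open cell opens the cell $[t,t+h_i)$. Put $h:=\min_ih_i$.
\item[(S2)] The method stops, or extends the path to time $t+h$ and \emph{accepts}, or \emph{rejects} one open cell.
\item[(S3)] On acceptance, set $t\leftarrow t+h$ and close the cells that end at the new $t$. On rejection of the cell $[a,b)$ of objective $i$, halve $h_i$ and set $t\leftarrow a$. Then delete the path beyond $a$ and all cells, of all objectives, whose left endpoint is at least $a$.
\end{enumerate}
A rejection discards work done by the other objectives. The next lemma shows that little is lost. An interval is called dyadic if it has the form $[j2^{-k},(j+1)2^{-k})$ with integers $j,k\ge0$.

\begin{lemma}\label{lem:clock}
\begin{enumerate}[(i)]
\item After (S1), the cells of objective $i$ are consecutive dyadic intervals starting at $0$. Only the last one is open; it has length $h_i$ and contains $[t,t+h)$.
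\item Suppose that $t$ never exceeds $\bar t$, and that a cell of objective $i$ is rejected only if $h_i>1/A_i$, where $A_i\ge1$. Then there are at most $B:=\sum_j\log_2(2A_j)$ rejections, and objective $i$ opens at most $2A_i(\bar t+2m)+B+1$ cells. The largest of these $m$ numbers bounds the number of steps.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use induction. Acceptance clearly preserves the structure. Suppose that $[a,b)$ is rejected. A dyadic cell with $a$ in its interior contains $[a,b)$, so it is open, and it is left unchanged. For an objective $j$ without such a cell, $a$ is the left endpoint of one of its cells. Meshes never increase, so $a$ is a multiple of the current $h_j$, and the cell opened next is dyadic. In all cases $t$ is a multiple of $h$, which gives the inclusion.

(ii) We always have $h_i\ge1/(2A_i)$, which bounds the number of rejections. The rejections of one objective move time back by at most $1+\frac12+\frac14+\dots=2$ in total. Hence the accepted steps have total length at most $\bar t+2m$, and each has length at least $\min_i1/(2A_i)$. This bounds the number of steps. Between the opening and the closing of a cell of objective $i$, the accepted steps have total length at least $1/(2A_i)$. A cell that is never closed is deleted while open, which happens to at most one cell of objective $i$ per rejection, or is open at the end.
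\end{proof}

For general non-convex problems, we combine this schedule with truncated proximal gradient steps.

\begin{algorithm}[htbp]
\caption{Multirate proximal gradient method}\label{alg1}
Set $x(0)=x^0$ and repeat (S1)--(S3). When objective $i$ opens $[a,b)$, attach $G_i=\nabla f_i(x(a))$ to this cell. Part (S2) is as follows, with $x=x(t)$ and $\ell=1/h$.
\begin{algorithmic}[1]
\STATE Let $d$ and $-\tilde w$ be the minimizer and the minimum of $\max_i[G_i^\top d+g_i(x+d)-g_i(x)]+\frac\ell2\|d\|^2$.
\IF{$\ell\tilde w>\eps/4$}
\STATE Set $x(t+h)=x+\alpha d$, where $\alpha=\min\{1,h\sqrt\eps/\|d\|\}$.
\STATE If the open cell $[a,b)$ of some $i$ has $b=t+h$ and $F_i(x(b))>F_i(x(a))-\eps(b-a)/8$, reject it. Otherwise accept.
\ELSE
\STATE If some $i$ has $\|\nabla f_i(x)-G_i\|>\sqrt\eps/2$, or has $F_i(x)>F_i(x^0)$, or violates \eqref{P}, reject its open cell. Otherwise return $(x,\ell)$.
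\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nonconvex}
Algorithm~\ref{alg1} returns an $\eps$-solution. It satisfies $N_0\le CL(1+\Delta/\eps)$ and
\[
N_i\le C\Big[L_i\Big(1+\frac\Delta\eps\Big)+\log L\Big]=O\Big(\eps^{-\frac{1+\nu_i}{2\nu_i}}\Big)\qquad(i\in[1:m]).
\]
\end{theorem}
\begin{proof}
Suppose that $(x,\ell)$ is returned. Since $\frac{\sqrt\eps}2\|d\|\le\frac\ell4\|d\|^2+\frac\eps{4\ell}$ for every $d$, Lemma~\ref{lem:merit}(iii) gives $\ell w_\ell(x)\le2\ell\tilde w+\eps/4\le\eps$. Also $\ell\ge1$, and the other requirements are checked directly.

A move in line 3 has length at most $h\sqrt\eps$. By convexity, it satisfies
\[
G_i^\top(\alpha d)+g_i(x+\alpha d)-g_i(x)\le-\alpha\Big(\tilde w+\frac\ell2\|d\|^2\Big)\le-\frac{\eps h}4
\]
for all $i$. Here we use $\tilde w>\eps h/4$ if $\alpha=1$, and $\frac{\alpha\ell}2\|d\|^2=\frac{\sqrt\eps}2\|d\|\ge\frac{\eps h}2$ otherwise.

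Let $[a,b)$ be the open cell of an objective with $(L_ih_i)^{\nu_i}\le1/8$, and let $t'\in[a,b]$ be a time at which the path has been computed. Then $\|x(t')-x(a)\|\le(t'-a)\sqrt\eps$, and $M_i(h_i\sqrt\eps)^{\nu_i}\le\sqrt\eps/8$. Summing the last display and using \eqref{holder}, we get
\[
\|\nabla f_i(x(t'))-G_i\|\le\frac{\sqrt\eps}8,\qquad F_i(x(t'))\le F_i(x(a))-\frac{\eps(t'-a)}8.
\]
The tests on the closed cells give $F_i(x(a))\le F_i(x^0)$. Moreover, $(L_i/\ell)^{\nu_i}\le1/8$, so \eqref{P} follows from \eqref{holder} and Lemma~\ref{lem:young} with $\tau=1$, $\sigma=\ell$ and $c=1/2$. Thus this cell is not rejected, and we may take $A_i=8^{1/\nu_i}L_i$ in Lemma~\ref{lem:clock}.

When an integer time $t$ is reached, the closed cells of each objective cover $[0,t)$. Hence $F_i(x(t))\le F_i(x^0)-\eps t/8$ for all $i$, and we may take $\bar t=1+8\Delta/\eps$. Objective $i$ is queried only when one of its cells is opened or closed, and at most twice more in a rejected or final step. Each step solves at most two subproblems. Lemma~\ref{lem:clock}(ii) now gives the bounds.
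\end{proof}

\subsection{Complexity analysis in convex case}

We next accelerate the schedule. The basic task is to approximately minimize
\[
P(y):=\Phi_x(y)+\frac\sigma2\|y-x\|^2,
\]
whose infimum is $-u_\sigma(x)$. The path is now a piecewise constant function $v(\cdot)$ with values in $\dom F$, and the candidate solutions are its averages
\[
y(t):=e^{-t}\Big(x+\int_0^te^sv(s)\,ds\Big).
\]
For a cell $I=[a,b)$ of objective $i$, define
\[
W_I:=e^b-e^a,\qquad\tau_I:=W_Ie^{-b}\le b-a,\qquad v_I:=\frac1{W_I}\int_Ie^sv(s)\,ds .
\]
Its \emph{anchor} is $c_I:=v_{I'}$, where $I'$ is the preceding cell of the same objective; the first cell has $c_I:=x$. When $I$ is opened, we query $f_i$ at $z_I$ and form $l_I$, where
\[
z_I:=(1-\tau_I)y(a)+\tau_Ic_I,\qquad l_I(u):=f_i(z_I)+\nabla f_i(z_I)^\top(u-z_I).
\]
All these points lie in $\dom F$, and
\begin{equation}\label{triangle}
y(b)=(1-\tau_I)y(a)+\tau_Iv_I=z_I+\tau_I(v_I-c_I).
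\end{equation}
For $m=1$ this is the averaging scheme of Auslender and Teboulle \cite{AT}. Freezing one linearization while other terms are updated is the idea of sliding \cite{Lan,LO}. Giving each objective its own anchor lets us do so inside a maximum, without nested loops and without ordering the objectives by smoothness.

\begin{algorithm}[htbp]
\caption{Accelerated multirate proximal step $\mathrm{Prox}(x,\sigma,\delta)$}\label{alg2}
Set $\eta=\sigma/(32m)$ and $(\hat y,p)=(x,0)$. Start a new schedule and repeat (S1)--(S3), with (S2) given by lines 1 and 2.
\begin{algorithmic}[1]
\STATE Let $I_i=[a_i,b_i)$ be the open cell of objective $i$. On $[t,t+h)$, set $v(\cdot)$ equal to
\[
\argmin_v\Big\{\max_i\big[l_{I_i}(v)+g_i(v)-F_i(x)\big]+\frac\sigma2\|v-x\|^2+8\eta\sum_{i=1}^m\frac{e^{a_i}}{W_{I_i}}\|v-c_{I_i}\|^2\Big\}.
\]
\STATE For each open cell $I=I_i$ that ends at $b=t+h$, test
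\begin{equation}\label{test}
f_i(y(b))\le l_I(y(b))+\eta\|v_I-c_I\|^2+\tau_I\delta .
\end{equation}
Reject a cell that fails, or accept if there is none.
\STATE Whenever an accepted step reaches an integer time $t$, do the following. If $-P(y(t))>p$, set $(\hat y,p)=(y(t),-P(y(t)))$. Then, if $e^t\ge13+3p/\delta$, return $(\hat y,p)$.
\end{algorithmic}
\end{algorithm}

The quadratic terms in line 1 merge into one, so this line is a single subproblem. The output satisfies $p=-P(\hat y)\ge0$, and hence $F_i(\hat y)\le F_i(x)-p$ for all $i$. We analyze the procedure without assuming convexity, which will be useful in Section~\ref{sec:mixed}.

\begin{lemma}\label{lem:inner}
Let $F(x)\le F(x^0)$, $\sigma>0$ and $\delta=\theta\eps/\sigma$ with $0<\theta\le1/32$.
\begin{enumerate}[(i)]
\item Algorithm~\ref{alg2} terminates. In terms of the returned $p$, the number of queries to $f_i$ is at most
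\[
C\Big[\big(1+\theta^{-2}(L_i/\sigma)^{q_i}\big)\log\Big(e+\frac p\delta\Big)+\log\frac{e+L/\sigma}\theta\Big].
\]
The sum of these bounds over $i$ bounds the number of subproblems.
\item If some lower modulus satisfies
\begin{equation}\label{adm}
\omega(t)\le\eta t^2+\delta\qquad(t\ge0),
\end{equation}
then $u_\sigma(x)\le p+4\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $A_i=1+(m/\theta)^2(L_i/\sigma)^{q_i}$. If $h_i\le1/A_i$, then $\tau_I^{(1+3\nu_i)/2}(L_i/\sigma)^{\nu_i}\le\theta/m$. In that case \eqref{test} holds by \eqref{holder}, \eqref{triangle} and Lemma~\ref{lem:young}. So there are finitely many rejections, and since $p\le\Delta$, the procedure terminates. The stopping inequality is false at the integer preceding the final time, so we may take $\bar t=1+\log(13+3p/\delta)$. Apart from the query at $x$, objective $i$ is queried at most once for each opening or closing of its cells and once for each rejection. Apply Lemma~\ref{lem:clock}(ii).

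(ii) The function $P$ is closed and satisfies $P\ge-\Delta+\frac\sigma2\|\cdot-x\|^2$, so it has a minimizer $u$. Put $U=u_\sigma(x)=-P(u)$, and let $t$ be the final time. The surviving cells of each objective partition $[0,t)$ and satisfy \eqref{test}. Each $v(s)$ was computed from the surviving cells that contain $s$. Below, $\sum_I$ runs over the surviving cells $I=[a,b)$ of all objectives. Set
\[
V=\int_0^te^s\|u-v(s)\|^2ds,\qquad Q=\sum_Ie^a\|v_I-c_I\|^2,
\]
and let $\mu(s)$ be the value at $v(s)$ of the first two terms of the objective in line 1.

We first bound $\mu$ from above. Strong convexity of that objective and \eqref{adm} give, with $v=v(s)$,
\[
\mu(s)+\frac\sigma2\|u-v\|^2+8\eta\sum_{I\ni s}\frac{e^a}{W_I}\big(\|v-c_I\|^2+\|u-v\|^2-\|u-c_I\|^2\big)\le P(u)+\delta+\eta\sum_{I\ni s}\|u-z_I\|^2 .
\]
Write $\frac\sigma2=\frac\sigma4+8\eta m$, multiply by $e^s$ and integrate. By Jensen's inequality, the left side is at least $\int_0^te^s\mu(s)\,ds+\frac\sigma4V$ plus
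\[
8\eta\sum_I\big(e^a\|v_I-c_I\|^2+e^b\|u-v_I\|^2-e^a\|u-c_I\|^2\big).
\]
The last two terms telescope along the cells of each objective. Therefore
\begin{equation}\label{e1}
\int_0^te^s\mu(s)\,ds+\frac\sigma4V+8\eta Q\le(e^t-1)(P(u)+\delta)+\frac\sigma4\|u-x\|^2+\eta\sum_IW_I\|u-z_I\|^2 .
\end{equation}

Next we compare $P(y(t))$ with $\mu$. Let $I$ be a cell of objective $i$. By \eqref{triangle}, \eqref{test} and $e^b\le3e^a$,
\[
e^bf_i(y(b))\le e^al_I(y(a))+\int_Ie^sl_I(v(s))\,ds+3\eta e^a\|v_I-c_I\|^2+W_I\delta .
\]
We have $y(a)-z_I=\tau_I(y(a)-c_I)$, and $\omega(\tau_Ir)\le\tau_I\omega(r)$ by convexity. Thus
\[
l_I(y(a))\le f_i(y(a))+\tau_I\big(\eta\|y(a)-c_I\|^2+\delta\big).
\]
Insert this, use $e^a\tau_I=W_I(1-\tau_I)$, and sum over the cells of objective $i$. Add Jensen's inequality for $g_i+\frac\sigma2\|\cdot-x\|^2$ at the average $y(t)$, subtract $e^tF_i(x)$, and maximize over $i$. The result is
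\begin{equation}\label{e2}
e^tP(y(t))\le\int_0^te^s\mu(s)\,ds+3\eta Q+\eta\sum_IW_I(1-\tau_I)\|y(a)-c_I\|^2+2(e^t-1)\delta .
\end{equation}

It remains to absorb the two sums in \eqref{e1} and \eqref{e2}. The triangle inequality through $v_I$ and convexity of the squared norm give
\[
(1-\tau_I)\|y(a)-c_I\|^2+\|u-z_I\|^2\le4(1-\tau_I)\|v_I-y(a)\|^2+2\|u-v_I\|^2+2\|v_I-c_I\|^2 .
\]
From \eqref{triangle} we also have the identity
\[
W_I(1-\tau_I)\|v_I-y(a)\|^2=e^a\|u-y(a)\|^2-e^b\|u-y(b)\|^2+W_I\|u-v_I\|^2 .
\]
Since $\sum_IW_I\|u-v_I\|^2\le mV$ and $W_I\le2e^a$, the two sums together are at most $4m\|u-x\|^2+6mV+4Q$. Combining \eqref{e1} and \eqref{e2} and recalling $m\eta=\sigma/32$, we obtain
\begin{equation}\label{e3}
e^tP(y(t))\le(e^t-1)(3\delta-U)+\frac{3\sigma}8\|u-x\|^2 .
\end{equation}

Finally, the lower modulus inequality at $z=(x+u)/2$, applied to $x$ and to $u$, yields
\[
-U\le P(z)\le-\frac U2-\frac\sigma8\|u-x\|^2+\frac\sigma{128}\|u-x\|^2+\delta .
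\]
Hence $\frac{3\sigma}8\|u-x\|^2\le2U+4\delta$. With $p\ge-P(y(t))$, inequality \eqref{e3} and the stopping rule give
\[
(1-3e^{-t})U\le p+3\delta+e^{-t}\delta\le(1-3e^{-t})(p+4\delta).
\]
As $e^t\ge13$, the assertion follows.
\end{proof}

Algorithm~\ref{alg3} converts these approximate proximal steps into stationarity. As in \cite{AZ,LOZ}, the regularization grows geometrically within a round. We do not accumulate regularizers. Instead, we recenter $\Phi_x$ and control $\ell u_\ell$ through Lemma~\ref{lem:merit}(ii), which keeps every $F_i$ nonincreasing. The thresholds are
\[
\eps_s:=\frac{s+2}{s+3}\cdot\frac\eps5,\qquad\theta_s:=\frac1{20(s+3)(s+4)},\qquad\text{so that}\quad\eps_{s+1}-\eps_s=4\theta_s\eps .
\]

\begin{algorithm}[htbp]
\caption{Accelerated multirate proximal gradient method}\label{alg3}
\textbf{Input:} $x^0\in\dom F$ and $\eps>0$. Set $r_0=1$.
\begin{algorithmic}[1]
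\FOR{rounds $k=0,1,2,\dots$}
\STATE Set $x\leftarrow x^k$.
\FOR{levels $s=0,1,2,\dots$}
\STATE Set $\ell\leftarrow2^s/r_k$. If $(x,\ell)$ is an $\eps$-solution, return it.
\STATE Compute $(y,p)\leftarrow\mathrm{Prox}(x,\ell,\theta_s\eps/\ell)$. If $\ell p>\eps_s$, set $x\leftarrow y$.
\STATE If $s=0$ and $\ell p>\eps_0$, set $r_{k+1}=2r_k$ and leave the inner loop (\emph{expansion}).
\STATE If $s\ge1$ and $\ell p>2\eps_s$, set $r_{k+1}=r_k/2$ and leave the inner loop (\emph{contraction}).
\ENDFOR
\STATE Set $x^{k+1}=x$ and $p_k=p$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $p_k=0$ for a round that returns. Every $F_i$ decreases by at least $p_k$ in round $k$, so $\sum_kp_k\le\Delta$. Define
\[
T_i(r):=(L_ir)^{q_i}+\log^2(e+Lr),\qquad\beta_k:=\log\Big(e+\frac{p_k}{r_k\eps}\Big).
\]
The function $T_i$ is positive, increasing and concave on $[0,\infty)$, so $T_i(r)/r$ is nonincreasing.

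\begin{lemma}\label{lem:round}
\begin{enumerate}[(i)]
\item Round $k$ is finite. It makes at most $C\beta_kT_i(r_k)$ queries to $f_i$ and solves at most $C\beta_k\sum_iT_i(r_k)$ subproblems.
\item If the hypothesis of Lemma~\ref{lem:inner}(ii) holds for every call in a round, that round does not end with a contraction.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We claim that the round does not continue beyond a level at which $(L_i/\ell)^{\nu_i}\le\theta_s/m$ for all $i$. At such a level $\ell\ge1$, and $\bar\omega$ satisfies \eqref{adm} by Lemma~\ref{lem:young}. Let $x$ be the point checked in line 4. By \eqref{holder}, all conditions \eqref{P} hold, and $w_{2\ell}(x)\le u_\ell(x)+\theta_s\eps/\ell$. If the round continued, we would have $\ell p\le2\eps_s$. Lemma~\ref{lem:inner}(ii) would then give $\ell u_\ell(x)\le\eps_s+\eps_{s+1}\le2\eps/5$, and so
\[
\ell w_\ell(x)\le2\ell w_{2\ell}(x)\le\tfrac45\eps+2\theta_s\eps\le\eps .
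\]
The algorithm would thus have returned in line 4. This proves the claim.

Since $(m/\theta_s)^{1/\nu_{\min}}\le C2^{s/2}$, there are at most $C\log(e+Lr_k)$ levels. At every call, either $\ell p\le\eps$ or $p=p_k$. Hence $\log(e+p/\delta)\le C(s+1)\beta_k$. By Lemma~\ref{lem:inner}(i), level $s$ makes at most
\[
C\beta_k\big[(s+1)^52^{-sq_i}(L_ir_k)^{q_i}+s+\log(e+Lr_k)\big]
\]
queries to $f_i$. Summation over $s$ gives the bound, and subproblems are counted in the same way.

(ii) We show by induction that level $s$ is not a contraction, and that $\ell u_\ell(x)\le\eps_{s+1}$ holds after it if the round continues. If $\ell p\le\eps_s$, then $x$ is unchanged, and Lemma~\ref{lem:inner}(ii) gives $\ell u_\ell(x)\le\eps_s+4\theta_s\eps=\eps_{s+1}$. If $\ell p>\eps_s$ and $s=0$, the round ends with an expansion. If $\ell p>\eps_s$ and $s\ge1$, then Lemma~\ref{lem:merit}(ii) and the induction hypothesis give, for $x$ before the update,
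\[
\ell p+\ell u_\ell(y)\le\ell u_{\ell/2}(x)\le2\eps_s .
\]
So there is no contraction, and $\ell u_\ell(y)\le\eps_s\le\eps_{s+1}$.
\end{proof}

The size of a convex problem is measured by
\[
R:=\sup_{y:\,F(y)\le F(x^0)}\ \inf\{\|u-x^0\|^2:F(u)\le F(y)\}\in[0,\infty].
\]
Assumption 3.1 of \cite{MIY} requires that each such $y$ be dominated by a weakly Pareto optimal point, and that the corresponding objective values be attained within a bounded distance of $x^0$. It implies that our $R$ is finite and no larger than the constant $R$ defined there. Also, $R<\infty$ implies $\Delta<\infty$, because $F_1$ is bounded below on bounded sets. We can now prove the main result.

\begin{theorem}\label{thm:convex}
Let all $f_i$ be convex, and put $D:=\min\{\sqrt{R/\eps},\,\Delta/\eps\}$ and $J:=\log(e+L+\Delta/\eps)$. Algorithm~\ref{alg3} returns an $\eps$-solution with
\[
N_i\le C\big[(L_iD)^{q_i}+L_i^{q_i}J+J^4\big]\qquad(i\in[1:m]),
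\]
and $N_0$ is at most the sum of these bounds. In particular, if $R<\infty$, then
\[
N_i=O\Big(\eps^{-\frac1{1+3\nu_i}}\Big)\quad(i\in[1:m]),\qquad N_0=O\Big(\eps^{-\frac1{1+3\nu_{\min}}}\Big).
\]
If only $\Delta<\infty$ is assumed, then $N_i=O\big(\eps^{-(1+\nu_i)/(1+3\nu_i)}\big)$.
\end{theorem}
\begin{proof}
Since $\omega=0$ is a lower modulus, there are no contractions, and $r_k=2^k$. Put $\zeta=4\theta_0\eps=\eps/60$, so that $\eps_0=8\zeta$. A round that does not return satisfies
\begin{equation}\label{expand}
8\zeta r_k<p_k\le u_0(x^k)\le\Delta .
\end{equation}
Hence some round $K\le CJ$ returns.

For $j<K$, let $\bar x^j$ minimize the strongly convex function $P_j=\Phi_{x^j}+\frac1{2r_j}\|\cdot-x^j\|^2$. Lemma~\ref{lem:inner}(ii) gives $P_j(x^{j+1})\le P_j(\bar x^j)+\zeta r_j$, so $\|x^{j+1}-\bar x^j\|\le\sqrt{2\zeta}\,r_j$. For $u\in\dom F$, strong convexity and Lemma~\ref{lem:merit}(i) give
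\[
P_j(\bar x^j)+\frac{\|u-\bar x^j\|^2}{2r_j}\le P_j(u)\le P_j(x^{j+1})+\Phi_{x^{j+1}}(u)+\frac{\|u-x^j\|^2}{2r_j},
\]
and therefore
\begin{equation}\label{fejer}
-2r_j\Phi_{x^{j+1}}(u)+\|u-\bar x^j\|^2\le\|u-x^j\|^2+2\zeta r_j^2 .
\end{equation}

Fix $1\le k<K$ and $u$ with $F(u)\le F(x^k)$. For $j<k$ we have $\Phi_{x^{j+1}}(u)\le0$, so \eqref{fejer} yields $\|u-x^{j+1}\|\le\|u-x^j\|+2\sqrt{2\zeta}\,r_j$. Summing gives $\|u-x^{k-1}\|\le\|u-x^0\|+\sqrt{2\zeta}\,r_k$. Now \eqref{fejer} with $j=k-1$ shows that
\[
-r_k\Phi_{x^k}(u)\le2\|u-x^0\|^2+\tfrac92\zeta r_k^2 .
\]
In the supremum defining $u_0(x^k)$, only points $y$ with $F(y)\le F(x^k)$ matter, and each may be replaced by any $u$ with $F(u)\le F(y)$. Hence $r_kp_k\le2R+\frac92\zeta r_k^2$. Together with \eqref{expand}, this gives $\zeta r_k^2\le R$ and
\[
\frac2{15}<\frac{p_k}{r_k\eps}\le\min\Big\{\frac{7R}{\eps r_k^2},\frac\Delta{\eps r_k}\Big\}.
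\]
Consequently $r_k\le8D$ and $\beta_k\le\log(e+(8D/r_k)^2)$. Because the $r_k$ are geometric,
\[
\sum_{1\le k<K}\beta_k(L_ir_k)^{q_i}\le(8L_iD)^{q_i}\sum_{j\ge0}2^{-jq_i}\log(e+4^{j+1})\le C(L_iD)^{q_i}.
\]
The corresponding term for $k=0$ is at most $L_i^{q_i}J$. If $K\ge1$, the term for $k=K$ is at most twice that for $K-1$, since $\beta_K=1$. Finally, $\beta_k\log^2(e+Lr_k)\le CJ^3$ for every $k\le K$. Lemma~\ref{lem:round}(i) now gives the bounds. The orders follow from $L_i^{q_i}=O(\eps^{-(1-\nu_i)/(1+3\nu_i)})$ and $J=O(\log(1/\eps))$.
\end{proof}

\subsection{Complexity analysis under a lower curvature condition}\label{sec:mixed}

Roughness and non-convexity need not have the same source. The following assumption separates them.

\begin{assumption}\label{asm}
There are $H_i\ge0$ and $\rho_i\in(0,1]$ such that
\[
f_i(y)\ge f_i(z)+\nabla f_i(z)^\top(y-z)-H_i\|y-z\|^{1+\rho_i}\qquad(y,z\in\dom F,\ i\in[1:m]).
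\]
\end{assumption}

The choice $(H_i,\rho_i)=(M_i,\nu_i)$ is always possible, and a convex or weakly convex $f_i$ allows $\rho_i=1$. Put
\[
\rho:=\min_i\rho_i,\qquad\Lambda:=\max\Big\{1,\ \max_iH_i^{1/\rho_i}\eps^{-\frac{1-\rho_i}{2\rho_i}}\Big\}.
\]
In this subsection, $C$ may also depend on $\rho$.

\begin{theorem}\label{thm:mixed}
Under Assumption~\ref{asm}, Algorithm~\ref{alg3} returns an $\eps$-solution with
\[
N_i\le C\Big(1+\frac\Delta\eps\Big)\Big[\Lambda^{1-q_i}L_i^{q_i}+\Lambda\log^2\Big(e+\frac L\Lambda\Big)\Big]\qquad(i\in[1:m]),
\]
and $N_0$ is at most the sum of these bounds. In particular, $N_i=O(\eps^{-\kappa(\nu_i,\rho)})$ whenever $\nu_i<\rho$, and $N_0=O(\eps^{-\kappa(\nu_{\min},\rho)})$ if $\nu_{\min}<\rho$.
\end{theorem}
\begin{proof}
Let $c_0=\inf_{s\ge0}2^s(\theta_s/m)^{1/\rho}\in(0,1)$. If $r_k\le c_0/\Lambda$, then $(\Lambda/\ell)^{\rho_i}\le\theta_s/m$ for all $i$ at every level. By Lemma~\ref{lem:young}, the lower modulus $\max_iH_it^{1+\rho_i}$ then satisfies \eqref{adm}, and the round is not a contraction. Since $r_0=1$, it follows that $r_k\ge c_0/(2\Lambda)$ for all $k$.

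An expansion has $r_k<p_k/\eps_0$. So $r_{k+1}\le\frac12r_k+\frac32p_k/\eps_0$ after both kinds of round. Summing over any initial segment of rounds gives $\sum_kr_k\le2+3\Delta/\eps_0$, and hence the algorithm terminates. Using $\beta_k\le1+p_k/(r_k\eps)$, we obtain
\[
\sum_k\beta_kT_i(r_k)\le\sum_k\Big(r_k+\frac{p_k}\eps\Big)\frac{T_i(r_k)}{r_k}\le C\Big(1+\frac\Delta\eps\Big)\Lambda\,T_i(1/\Lambda).
\]
Lemma~\ref{lem:round}(i) gives the stated bound. The exponent of $1/\eps$ in its first term is at most
\[
1+\frac{1-\rho}{2\rho}\cdot\frac{1+\nu_i}{1+3\nu_i}+\frac{1-\nu_i}{1+3\nu_i}=\kappa(\nu_i,\rho).
\]
The second term is $O(\eps^{-\kappa(\rho,\rho)}\log^2(1/\eps))$, and $\kappa$ is strictly decreasing in its first argument.
\end{proof}

\subsection{Lower complexity bounds}

We use a smoothed maximum of shifted coordinates, as in \cite{GN}, together with the zero-chain and rotation argument of \cite{CDHS}. The closest non-convex results are the block constructions of Li and Pan \cite{LP} and Kornowski \cite{Kor} for nonsmooth functions. Our instance is a single maximum, whose pieces contain concave functions of tail norms.

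In this subsection, $n$ is the length of the chain. Let $V_s\subset\RR^n$ be the span of the first $s$ unit vectors $\mathbf e_1,\dots,\mathbf e_s$. For $y\in\RR^n$, put $Q_jy:=\sum_{k>j}\max\{y_k,0\}\mathbf e_k$ and $t_j:=\|Q_jy\|$. In the \emph{convex version}, let $\psi=0$. In the \emph{non-convex version}, fix $\rho\in(0,1]$ and an integer $K\ge\log(2n)$, and define $\psi$ on $[0,\infty)$ by
\[
\psi(0)=0,\qquad\psi'(t)=\min\big\{t/K^2,\ K^{-(1+3\rho)/2}t^\rho,\ 1\big\}.
\]
Set $\phi_j(y):=-j-y_j-\psi(t_j)$ for $j\le n$, set $\phi_{n+1}:=-(n+1)$, and let
\[
\phi(y):=\max_{j\in[1:n+1]}\phi_j(y)+\operatorname{dist}(y,\RR^n_+),\qquad\hat f(x):=\min_y\{\phi(y)+2\|y-x\|^2\}.
\]

\begin{lemma}\label{lem:hard}
\begin{enumerate}[(i)]
\item We have $\hat f(0)-\inf\hat f\le n$, and $\nabla\hat f$ is $\nu$-H\"older with coefficient $12$ for every $\nu\in(0,1]$. The convex version is convex and has a minimizer $y^*$ with $\|y^*\|^2\le n^3$. The non-convex version satisfies the inequality of Assumption~\ref{asm} with exponent $\rho$ and coefficient $16K^{-(1+3\rho)/2}$.
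\item If $x\in V_s$ with $s<n$, then $\nabla\hat f(x)\in V_{s+1}$.
\item If $x\in V_{n-1}$, then $\|\nabla\hat f(x)\|\ge\gamma$, where $\gamma=n^{-1/2}$ in the convex version and $\gamma=\frac15\sqrt{\rho/K}$ in the non-convex version.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $c(t)=\psi'(t)/t\in[0,1]$, extended continuously to $0$. Then $c$ is nonincreasing, and
\[
-\nabla\phi_j(y)=\mathbf e_j+c(t_j)Q_jy\ge0\qquad(j\le n).
\]
These vectors have norm at most $2$. For $\|a\|\ge\|b\|$, monotonicity of $\psi'$ gives $0\le(c(\|b\|)-c(\|a\|))\|b\|\le c(\|a\|)(\|a\|-\|b\|)$. Using also $\|a\|\ge\|a-b\|/2$, we get
\[
\big\|c(\|a\|)a-c(\|b\|)b\big\|\le2c(\|a\|)\|a-b\|\le4\psi'(\|a-b\|/2).
\]
Since $Q_j$ is nonexpansive, $\nabla\phi_j$ is $2$-Lipschitz. In the non-convex version it is also $\rho$-H\"older with coefficient $H'=4K^{-(1+3\rho)/2}$.

Thus $\phi+\|\cdot\|^2$ is convex. By the standard properties of Moreau envelopes of weakly convex functions (see \cite{DD}), the minimizer $y=y(x)$ defining $\hat f(x)$ is unique, $\hat f$ is $C^1$, and
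\begin{equation}\label{xi}
\xi:=\nabla\hat f(x)=4(x-y)=\sum_{j\in\mathcal A}\lambda_j\nabla\phi_j(y)+\xi^0 .
\end{equation}
Here $\mathcal A$ is the set of maximal pieces at $y$, the $\lambda_j$ are convex weights, and $\xi^0$ is a subgradient of the distance term. We have $\xi^0\le0$ and $\|\xi^0\|\le1$, with $\|\xi^0\|=1$ if $y\notin\RR^n_+$, and $\xi^0_k=0$ if $y_k>0$. In particular, $\xi\le0$ and $\|\xi\|\le3$.

Monotonicity of $\partial(\phi+\|\cdot\|^2)$ shows that $y(\cdot)$ is $2$-Lipschitz. So gradients of $\hat f$ at distance $t$ differ by at most $\min\{12t,6\}\le12t^\nu$. In the non-convex version, for $y'=y(x')$, we have
\begin{align*}
\phi(y')&\ge\phi(y)+\xi^\top(y'-y)-H'\|y'-y\|^{1+\rho},\\
2\|x'-y'\|^2&\ge2\|x-y\|^2+\xi^\top(x'-y'-x+y).
\end{align*}
Adding these proves the lower curvature bound with coefficient $4H'$. Finally, $\hat f(0)\le\phi(0)=-1$ and $\hat f\ge-(n+1)$. In the convex version, the latter value is attained at $y^*_j=n+1-j$.

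(ii) By \eqref{xi}, $y\ge x$ and $\|y-x\|\le3/4$. Thus $y_j\ge0$ for $j>s$, and $\phi_j(y)\le-(s+2)$ for $j\ge s+2$. Moreover, $y_{s+1}^2+t_{s+1}^2\le9/16$ and $\psi(t)\le t^2/2$ imply $y_{s+1}+\psi(t_{s+1})\le3/4$. Therefore $\phi_{s+1}(y)>-(s+2)$, and $\mathcal A\subset[1:s+1]$. If $y_k>0$ for some $k\ge s+2$, the $k$th coordinate of \eqref{xi} would give $4y_k=\sum_j\lambda_jc(t_j)y_k\le y_k$, which is impossible. Hence $y$ and $\xi$ lie in $V_{s+1}$.

(iii) By the proof of (ii), $\mathcal A\subset[1:n]$. All terms of \eqref{xi} are nonpositive vectors, so $\|\xi\|\ge\|\lambda\|\ge n^{-1/2}$. This settles the convex version. Likewise $\|\xi\|\ge1$ if $y\notin\RR^n_+$.

It remains to treat the non-convex version with $y\ge0$. We construct $d\ge0$ such that $\|d\|\le5\sqrt{K/\rho}$ and $-\nabla\phi_j(y)^\top d\ge1$ for all $j\in\mathcal A$. Then $-\xi^\top d\ge1$, which proves the assertion.

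Put $t_*=K^{3/2}$, so that $\psi(t_*)=K/2$ and $\psi'(t_*)=K^{-1/2}$. With $\vartheta=-\max_j\phi_j(y)\le n+1$, each $j\in\mathcal A$ satisfies
\[
y_j+\psi(t_j)=\vartheta-j\ge0 .
\]
Let $\mathcal A_1=\{j\in\mathcal A:t_j\le t_*\}$. At most $K$ of its elements lie in $(\vartheta-K,\vartheta]$. The others have $y_j\ge K/2$, and the smallest of them has $t_j^2\le K^3$, so there are at most $4K+1$ of them. Thus $|\mathcal A_1|\le6K$.

For $j\in\mathcal A\setminus\mathcal A_1$ we have $\psi(t_j)\le n$, and hence $t_j\le t_*+n\sqrt K\le2nt_*$. Define a nonincreasing function $\chi$ by $\chi(t)=1/(t\psi'(t))$ on $[t_*,2nt_*]$, by $\chi(t)=\chi(t_*)$ for $t<t_*$, and by $\chi(t)=0$ for $t>2nt_*$. Let $d'_k=\chi(t_{k-1})y_k$. For $j\in\mathcal A\setminus\mathcal A_1$,
\[
-\nabla\phi_j(y)^\top d'\ge c(t_j)\sum_{k>j}\chi(t_{k-1})y_k^2\ge c(t_j)\chi(t_j)t_j^2=1 .
\]
We have $y_k^2=t_{k-1}^2-t_k^2$, and $\psi'(t)^{-2}\le K(t_*/t)^{2\rho}+1$ for $t\ge t_*$. Consequently
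\[
\|d'\|^2\le\int_0^\infty2t\chi(t)^2dt\le K+\frac K\rho+2\log(2n)\le\frac{4K}\rho .
\]
The vector $d=d'+\sum_{j\in\mathcal A_1}\mathbf e_j$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $m\ge2$, an index $i$, an exponent $\nu=\nu_i\in(0,1]$, and positive numbers $M_i,\bar\Delta,\bar R,H$. Consider problems \eqref{prob} of arbitrary dimension with $x^0=0$, $\Delta\le\bar\Delta$ and all $g_j=0$, in which $\nabla f_i$ is $\nu$-H\"older with coefficient $M_i$ and the other $f_j$ are known linear functions. A deterministic method that always finds $x$ with $\ell w_\ell(x)\le\eps$ for some $\ell>0$ needs, in the worst case, the following numbers of queries to $f_i$:
\begin{enumerate}[(i)]
\item $\Omega(\eps^{-1/(1+3\nu)})$ on convex problems with $R\le\bar R$;
\item $\Omega(\eps^{-(1+\nu)/(1+3\nu)})$ on convex problems;
\item $\Omega(\eps^{-\kappa(\nu,\rho)})$ on problems satisfying Assumption~\ref{asm} with $(H_j,\rho_j)=(H,\rho)$ for all $j$, where $\rho\in(\nu,1]$;
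\item $\Omega\big((\eps\log(1/\eps))^{-(1+\nu)/(2\nu)}\big)$ without further restriction.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $c=5\sqrt\eps/\gamma$ and $a=(12c/M_i)^{1/\nu}$. For $U\in\RR^{2n\times n}$ with orthonormal columns, define on $\RR^{2n}\times\RR$
\[
f_i(x,t)=ac\,\hat f(U^\top x/a)-ct,\qquad f_j(x,t)=ct\quad(j\ne i).
\]
Then $\nabla f_i$ has H\"older coefficient $M_i$, and considering $f_i+f_j$ shows that $\Delta\le acn$.

By the minimax theorem, $2\ell w_\ell$ is the squared distance from $0$ to the convex hull of the gradients. If $U^\top x\in V_{n-1}$, then Lemma~\ref{lem:hard}(iii) and $\gamma\le1$ give
\[
2\ell w_\ell(x,t)\ge c^2\min_{\lambda\in[0,1]}\{\lambda^2\gamma^2+(1-2\lambda)^2\}\ge\frac{c^2\gamma^2}9>2\eps .
\]

We choose $U$ while the method runs. When it makes its $k$th query $(x_k,\cdot)$, $k\le n$, choose the $k$th column orthogonal to $x_1,\dots,x_k$ and to the earlier columns. Then $U^\top x_k\in V_{k-1}$, and by Lemma~\ref{lem:hard}(ii) the answer depends only on the columns already chosen. If the method stops after fewer than $n$ queries, choose the remaining columns orthogonal to all queries and to the output. The output then fails the criterion. Hence $n$ queries are necessary, and it remains to choose $n$.

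For (i) and (ii), use the convex version. A point with $F(x,t)\le F(0)$ has $|t|\le an$ and is dominated by $(aUy^*,t)$. Thus
\[
R\le2a^2n^3\asymp(n^{1+3\nu}\eps)^{1/\nu},\qquad\Delta\le acn\asymp(n^{1+3\nu}\eps^{1+\nu})^{1/(2\nu)} .
\]
The constraints hold for small $\eps$ if $n$ is the integer part of a sufficiently small multiple of the claimed order.

For (iii) and (iv), use the non-convex version with $n=\lfloor\bar\Delta/(ac)\rfloor\asymp(K\eps)^{-(1+\nu)/(2\nu)}$. The lower curvature coefficient of $f_i$ is
\[
16ca^{-\rho}K^{-(1+3\rho)/2}\asymp\big(K^{\rho(1+3\nu)}\eps^{\rho-\nu}\big)^{-1/(2\nu)} .
\]
In (iii), it is at most $H$ for $K=\lceil C'\eps^{-(\rho-\nu)/(\rho(1+3\nu))}\rceil$ with $C'$ large, and then $n\asymp\eps^{-\kappa(\nu,\rho)}$. In (iv), take $\rho=1$ and $K=\lceil C'\log(1/\eps)\rceil$ with $C'$ large. In both cases $K\ge\log(2n)$ for small $\eps$.
\end{proof}

\subsection{Comparison with related methods}

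Table~\ref{tab} compares the exponents of $1/\eps$ in the number of queries to $f_i$.

\begin{table}[htbp]
\centering
\caption{Exponent of $1/\eps$ in the bound on $N_i$. All methods are parameter-free.}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l||c|c|l|}\hline
Setting & Miyazaki et al.\ \cite{MIY} & This paper & Lower bound\\\hline\hline
non-convex & $\frac{1+\nu_{\min}}{2\nu_{\min}}$ & $\frac{1+\nu_i}{2\nu_i}$ (Algorithm~\ref{alg1}) & matches up to logarithms\\
non-convex, $\rho>\nu_i$ & $\frac{1+\nu_{\min}}{2\nu_{\min}}$ & $\kappa(\nu_i,\rho)$ (Algorithm~\ref{alg3}) & matches\\
convex, $\Delta<\infty$ & $\frac{1+\nu_{\min}}{2\nu_{\min}}$ & $\frac{1+\nu_i}{1+3\nu_i}$ (Algorithm~\ref{alg3}) & matches\\
convex, $R<\infty$ & $\frac1{2\nu_{\min}}$ & $\frac1{1+3\nu_i}$ (Algorithm~\ref{alg3}) & matches\\\hline
\end{tabular}
\end{table}

\begin{itemize}
\item For a convex problem with $(\nu_1,\nu_2)=(1,1/3)$, the bound of \cite{MIY} is $O(\eps^{-3/2})$ for both objectives. Theorem~\ref{thm:convex} gives $N_1=O(\eps^{-1/4})$ and $N_2,N_0=O(\eps^{-1/2})$.
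\item The exponent in \eqref{kappa} satisfies $\kappa(\nu,\nu)=\frac{1+\nu}{2\nu}$ and is strictly decreasing in $\rho$. So Theorem~\ref{thm:mixed} improves the non-convex iteration bounds of \cite{MIY,PG,AAS} whenever $\nu_{\min}<1$ and the objectives with $\nu_i=\nu_{\min}$ are convex or weakly convex. For $\rho=1$ the exponent stays below $2$ as $\nu_{\min}\to0$, whereas the earlier exponent diverges.
\item Our constants depend on $m$, while those of \cite{MIY} do not. The subproblem of Algorithm~\ref{alg2} differs in form from theirs only by the constant offsets inside the maximum, which are also used in \cite{TFY23}.
\end{itemize}

\section{Conclusion}\label{sec:end}

The roughest objective need not determine how often the others are evaluated. For convex problems, one parameter-free method attains the optimal order $\eps^{-1/(1+3\nu_i)}$ for all objectives at once. The same method attains the optimal order $\eps^{-\kappa(\nu_i,\rho)}$ on non-convex problems for every objective with $\nu_i<\rho$. Without any convexity, a simpler method attains $\eps^{-(1+\nu_i)/(2\nu_i)}$.

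Three questions are left open. Theorem~\ref{thm:lower}(iv) has a logarithmic gap, and our lower bounds do not cover randomized methods. We also do not know a single parameter-free method that gives the bound of Theorem~\ref{thm:mixed} for the objectives with $\nu_i<\rho$ together with that of Theorem~\ref{thm:nonconvex} for the others.

\end{document}
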